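# The tight constant in the comparison of the empirical process with the Brownian bridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_n$ be the uniform empirical process and $Z$ a Brownian bridge. The one-sided Dvoretzky–Kiefer–Wolfowitz–Massart inequality is the case $\Phi=\sup$, $C=1$ of
$$P(\Phi(Z_n)>\lambda)\le C\,P(\Phi(Z)>\lambda).$$
We determine, for each $n$, the best constant $C_n$ valid for all statistics $\Phi$ that cannot be increased by a nondecreasing time change or by multiplying the path by a number in $[0,1]$. It satisfies $1<C_n<2$ and $C_n\to2$. Explicit examples, depending on $n$, show that the factor 2 is needed at every level below $\frac12$. For convex $\Phi$ in this class, a Brownian tail probability $\alpha\le\frac12$ gives an empirical one of at most $1-\sqrt{1-2\alpha}$. If $\Phi$ is also homogeneous, Massart's constant 1 holds for all $n$ once $\lambda$ exceeds an explicit threshold. The proofs rest on an exact representation: $Z_n$, multiplied by an independent random scalar, is a time change of $Z$.

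## 1. Introduction

Let $\hat F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. Put $Z_n(t)=\sqrt n(\hat F_n(t)-t)$, $D_n^+=\sup Z_n$ and $D_n^-=\sup(-Z_n)$, and let $Z$ be a Brownian bridge.

Dvoretzky, Kiefer and Wolfowitz (1956) bounded $P(D_n^+>\lambda)$ by a constant multiple of its limit $\exp(-2\lambda^2)$. Massart (1990) obtained the constant 1 whenever this limit is at most $\frac12$, and Reeve (2024) removed the restriction. Thus
$$P(\sup Z_n>\lambda)\le P(\sup Z>\lambda)=\exp(-2\lambda^2),\qquad\lambda>0.\tag{1.1}$$

Massart's proof compares the first passage times of the two processes directly. He notes that (1.1) makes the asymptotic one-sided test conservative for every $n$, and that (1.1) extends to laws with atoms. The reason for the latter is that a time change cannot increase a supremum. We ask how far the comparison extends to other statistics with this property.

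Let $\mathscr D$ be the space of right-continuous functions with left limits on $[0,1]$ which vanish at 0 and 1. A *time change* is a nondecreasing map $T:[0,1]\to[0,1]$, possibly discontinuous. A measurable $\Phi:\mathscr D\to[0,\infty]$ is called *monotone* if, for $y,z\in\mathscr D$,
$$\Phi(y)\le\Phi(z)\quad\text{whenever } y=r\,(z\circ T)\text{ for some time change } T\text{ and some } r\in[0,1].$$
It is *homogeneous* if $\Phi(rz)=r\Phi(z)$ for all $r>0$.

The statistics of Smirnov, Kolmogorov and Kuiper are monotone, homogeneous and convex. So are the $p$-variation norms and the largest deviation over unions of $k$ intervals. The number of crossings of a band containing 0 is monotone. Our examples are built from the monotone homogeneous statistics
$$\rho_k(z)=\sup_{s_1\le t_1\le s_2\le\dots\le s_k\le t_k}\ \min_{1\le i\le k}\big(z(t_i)-z(s_i)\big).$$
In words, $\rho_k(z)$ is the largest height by which $z$ rises $k$ times in succession.

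The usual way to compare $\Phi(Z_n)$ with $\Phi(Z)$ is the approximation of Komlós, Major and Tusnády (1975), made explicit by Bretagnolle and Massart (1989). For Lipschitz $\Phi$ it costs a shift of order $n^{-1/2}\log n$ in $\lambda$ and an additive error in the probability. The bounds below have neither, and require no continuity.

To describe the constant, let $g_{jk}$ be independent standard normal variables and set
$$\sigma_n=\sum_{k=1}^\infty\frac1{\pi^2k^2}\sum_{j=1}^{2n}(g_{jk}+\sqrt2)^2,\qquad C_n=\frac{E(\sigma_n^{-1/2})}{E(\sigma_n^{-1/2}\mathbb 1_{(\sigma_n\le n)})}.\tag{1.2}$$

**THEOREM 1.** *We have $1<C_n<2$ for all $n\ge1$, and $C_n\to2$. Moreover:*

(i) *For every monotone $\Phi$, every $n$ and every $\lambda\ge0$,*
$$P(\Phi(Z_n)>\lambda)\le C_n\,P(\Phi(Z)>\lambda).\tag{1.3}$$

(ii) *For each $n$, the example $\Phi=\rho_n$ shows that $C_n$ cannot be replaced by a smaller number.*

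(iii) *Let $0<\alpha<\frac12$, define $\lambda>0$ by $\exp(-2\lambda^2)=2\alpha$, and put*
$$\Phi_n(z)=\min\Big(\sup z,\ \lambda\,\frac{n+1}{\sqrt n}\,\rho_n(z)\Big).$$
*Then $\Phi_n$ is monotone, homogeneous and continuous for the uniform norm, and*
$$P(\Phi_n(Z)>\lambda)\to\alpha,\qquad P(\Phi_n(Z_n)>\lambda)\to2\alpha.$$

**COMMENT 1.** A test which rejects for large values of a monotone statistic, with the critical value computed from the bridge, has at most twice its nominal level. By (iii), neither Massart's restriction to levels below $\frac12$ nor a restriction to any fixed smaller level improves the factor 2.

Convexity rules out such examples.

**THEOREM 2.** *Let $\Phi$ be monotone and convex, and let $n\ge1$ and $\lambda\ge0$.*

(i) $E\Phi(Z_n)\le E\Phi(Z)$.

(ii) *If $\alpha=P(\Phi(Z)>\lambda)\le\frac12$, then $P(\Phi(Z_n)>\lambda)\le1-\sqrt{1-2\alpha}$.*

(iii) *Suppose that $\Phi$ is also homogeneous and that, for some $\eta\in(0,1)$,*
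$$P\big(\Phi(Z)>(1-\eta)\lambda\big)\le\tfrac12\big(1-(1+\eta)^{-4}\big).\tag{1.4}$$
*Then $P(\Phi(Z_n)>\lambda)\le P(\Phi(Z)>\lambda)$.*

Condition (1.4) does not involve $n$. With $\eta=0.1$, it holds as soon as $P(\Phi(Z)>0.9\lambda)\le0.158$. For instance, the tail of $\sup Z-\inf Z$ is the series displayed below [Kuiper (1960)], and its value at 1.53 is less than 0.156. This gives the following.

**COROLLARY 1.** *For every $n$ and every $\lambda\ge1.7$,*
$$P(D_n^++D_n^->\lambda)\le2\sum_{k=1}^\infty(4k^2\lambda^2-1)\exp(-2k^2\lambda^2).$$
*In particular, Kuiper's asymptotic test is conservative for all $n$ at every level up to* 6.5%.

**COMMENT 2.** (i) By Theorem 2(ii), a nominal level of 5% gives a true level below 5.14% for every convex monotone statistic.

(ii) Some condition on $\lambda$ is necessary in Theorem 2(iii). Indeed $\sup|Z_n|\ge1/(2\sqrt n)$, whereas $\sup|Z|$ can be arbitrarily small. We do not know whether $P(\Phi(Z)>\lambda)\le\frac12$ is always enough. For $\Phi=\sup$, (1.4) covers a smaller range than (1.1).

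(iii) The empirical process of a distribution function $F$ carried by $(0,1)$ has the law of $Z_n\circ F$. So all the upper bounds persist when $F$ has atoms.

Both theorems come from the following representation.

**THEOREM 3.** *For every $n$, one can construct $Z_n$ and $Z$ on the same probability space so that $R_n=\sqrt n\,\rho_n(Z)$ is independent of $Z_n$ and, almost surely, there is a time change $T$ with*
$$Z\circ T=R_nZ_n.\tag{1.5}$$
*For every Borel $f\ge0$,*
$$Ef(R_n)=\frac{E\big(\sigma_n^{-1/2}f(\sqrt{n/\sigma_n})\big)}{E(\sigma_n^{-1/2})}.\tag{1.6}$$

**COMMENT 3.** Embedding partial sums or Poisson processes in an unconditioned Brownian motion is a classical route to empirical processes; see Brillinger (1969) and Khoshnevisan (1993). Our basic stopping rule is the Azéma–Yor (1979) embedding of a centered exponential law, up to sign. Its distribution was found by Taylor (1975) and Lehoczky (1977). Giving the bridge an independent random duration is also a known device; see Perman and Wellner (2014). The closest exact result we know is that of Pitman (1999). He describes a bridge sampled at independent uniform times, together with the intermediate minima, by uniform spacings and an independent scale. In that description both the rises and the falls are random. In (1.5) the $n$ rises are all equal, and this is what produces the empirical process.

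## 2. Proof of the main results

We prove Theorem 3 first. The idea is to locate rises of height $\delta$ in the bridge as early as possible starting from the left, and as late as possible starting from the right. At the critical height $\delta=\rho_n(Z)$ the two searches fit together, and the $n+1$ descents separating the rises are proportional to uniform spacings.

Throughout, $g$ is a standard normal variable. For $x>0$, put
$$\varphi(x)=x\coth x-1+\log\frac{\sinh x}{x},\qquad q(x)=\frac{2n^ne^{-n}}{(n-1)!}\exp(-n\varphi(x)).$$

**PROPOSITION 1.** *There exist a Brownian bridge $Z$ and a vector $U=(U_1,\dots,U_n)$ of uniform order statistics with the following properties, where $\rho=\rho_n(Z)$:*

(i) *$U$ is independent of $\rho$.*

(ii) *Almost surely, there are times $s_1\le t_1\le\dots\le s_n\le t_n$ such that*
$$Z(s_i)=\rho\,(i-1-nU_i),\qquad Z(t_i)=\rho\,(i-nU_i),\qquad1\le i\le n.$$

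(iii) *If $g$ is independent of $Z$, then $|g|\rho$ has density $q$.*

The proof uses two lemmas. Let $W$ be a Brownian motion started at 0, and let $\zeta$ be an independent exponential time of rate $\gamma^2/2$. Write $P_\gamma$ for the law of the killed path $(W_t)_{t\le\zeta}$. We use three standard facts:

- If $\theta$ is a stopping time then, given $\theta<\zeta$ and the past, the increments after $\theta$ form a killed path with law $P_\gamma$.
- The reversed path $(W_\zeta-W_{\zeta-t})_{t\le\zeta}$ has law $P_\gamma$. Note that this reversal turns rises into rises.
- $P_\gamma(|W_\zeta|\le\varepsilon)=1-e^{-\gamma\varepsilon}$.

Set
$$L_t=-\min_{s\le t}W_s,\qquad Y_t=W_t+L_t,\qquad a(\delta)=\frac\gamma{\sinh\gamma\delta},\qquad c(\delta)=\gamma\coth\gamma\delta.$$
The first lemma is classical (see Comment 3). We include its short proof.

**LEMMA 1.** *Let $\theta=\inf\{t:Y_t=\delta\}$. For $l>0$ and $0<h<\delta$,*
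$$P_\gamma(\theta<\zeta,\ L_\theta\in dl)=a(\delta)e^{-c(\delta)l}\,dl,\tag{2.1}$$
$$P_\gamma(\zeta<\theta,\ L_\zeta\in dl,\ Y_\zeta\in dh)=\gamma^2\,\frac{\sinh\gamma(\delta-h)}{\sinh\gamma\delta}\,e^{-c(\delta)l}\,dl\,dh.\tag{2.2}$$

PROOF. Let $p\ge0$ and let $f$ be continuous on $[0,\delta]$. Let $u$ solve $u''=\gamma^2(u-f)$ with $u'(0)=pu(0)$; the value $u(\delta)$ may be prescribed freely. Since $L$ increases only when $Y=0$, Itô's formula for $\exp(-\gamma^2t/2-pL_t)u(Y_t)$, stopped at $\theta$, gives
$$u(0)=u(\delta)\,E_\gamma(e^{-pL_\theta};\theta<\zeta)+E_\gamma(e^{-pL_\zeta}f(Y_\zeta);\zeta<\theta).$$
Put $v(h)=\sinh\gamma(\delta-h)/\sinh\gamma\delta$. Integrating $u''v-uv''=-\gamma^2fv$ over $[0,\delta]$ gives
$$(p+c(\delta))\,u(0)=a(\delta)u(\delta)+\gamma^2\int_0^\delta f(h)v(h)\,dh.$$
Compare the two identities and invert the Laplace transforms in $p$. □

**LEMMA 2.** *The function $q$ is a probability density on $(0,\infty)$. Furthermore,*
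$$E\exp(-x^2\sigma_n/2)=\exp(-n\varphi(x)),\qquad E\sqrt{n/\sigma_n}=\frac{n!\,e^n}{n^n\sqrt{2\pi n}}.\tag{2.3}$$

PROOF. Let $b_\pm(x)=xe^{\pm x}/\sinh x$. As $x$ runs over $(0,\infty)$, $b_+$ increases from 1 to $\infty$ and $b_-$ decreases from 1 to 0. Also
$$b_\pm-1-\log b_\pm=\varphi,\qquad\log b_+(x)-\log b_-(x)=2x.$$
Splitting the gamma integral at $b=1$ and substituting $b=b_\pm(x)$, we get
$$1=\frac{n^ne^{-n}}{(n-1)!}\int_0^\infty e^{-n(b-1-\log b)}\frac{db}b=\int_0^\infty q(x)\,dx.$$

Next, $E\exp(-t(g+\sqrt2)^2/2)=(1+t)^{-1/2}\exp(-t/(1+t))$. The first identity in (2.3) therefore follows from
$$\frac{\sinh x}x=\prod_{k\ge1}\Big(1+\frac{x^2}{\pi^2k^2}\Big),\qquad x\coth x-1=\sum_{k\ge1}\frac{2x^2}{x^2+\pi^2k^2}.$$
Integrating that identity over $x>0$ gives the second. □

PROOF OF PROPOSITION 1. (a) *A decomposition of the killed path.* To *remove a $\delta$-step from the left* means to cut the path at the time $\theta$ of Lemma 1, provided that this time occurs before the path ends. The piece removed goes down by $L_\theta$, called its *descent*, and then up by $\delta$. No rise of height $\delta$ can be completed before $\theta$. To remove a $\delta$-step *from the right*, we apply the same operation to the reversed path. Read forward, the piece removed then goes up by $\delta$ and down by its descent.

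Fix $\varepsilon>0$. For $\delta\in\{\varepsilon,2\varepsilon,\dots\}$ and $0\le k\le n$, let $A_{\delta,k}$ be the event that the killed path has $n$ successive rises, the first $k$ of height at least $\delta+\varepsilon$ and the others of height at least $\delta$. As $k$ increases, these events decrease from $\{\rho_n(W)\ge\delta\}$ to $\{\rho_n(W)\ge\delta+\varepsilon\}$. Hence the events
$$B_{\delta,k}=A_{\delta,k-1}\setminus A_{\delta,k},\qquad\delta\in\{\varepsilon,2\varepsilon,\dots\},\quad1\le k\le n,$$
partition $\{\rho_n(W)\ge\varepsilon\}$.

Given $\delta$ and $k$, remove from the left $k-1$ steps of height $\delta+\varepsilon$ and then one of height $\delta$. Call their descents $l_0,\dots,l_{k-1}$. From what remains, remove $n-k$ steps of height $\delta$ from the right, and call their descents $l_n,l_{n-1},\dots,l_{k+1}$. If all this is possible, a middle interval $[t',t'']$ is left, and we put
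$$h=\max_{[t',t'']}W-W_{t'},\qquad l_k=\max_{[t',t'']}W-W_{t''}.$$

CLAIM. *Up to a null set, $B_{\delta,k}$ is the event that all $n$ steps can be removed, that $h<\varepsilon$, and that $[t',t'']$ contains no rise of height $\delta+\varepsilon$.*

PROOF OF THE CLAIM. The left steps complete their rises as early as possible, and the right steps begin theirs as late as possible. So $A_{\delta,k-1}$ holds exactly when all $n$ steps can be removed. Suppose this is so, and let $[t^\circ,t']$ be the interval of the $k$th left step. For the same reason, $A_{\delta,k}$ holds exactly when $[t^\circ,t'']$ contains a rise of height $\delta+\varepsilon$.

The largest rise within $[t^\circ,t']$ has height $\delta$, and the minimum on that interval is $W_{t'}-\delta$. Thus the largest rise starting in $[t^\circ,t']$ and ending in $[t',t'']$ has height $\delta+h$. Every other rise in $[t^\circ,t'']$ lies within $[t',t'']$. □

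For the reversed middle piece, $l_k$ and $h$ are the terminal values of $L$ and $Y$. Apply (2.1) $k$ times, reverse the remaining path, apply (2.1) another $n-k$ times, and finish with (2.2) at height $\delta+\varepsilon$. We find that, on $B_{\delta,k}$, the vector $(l_0,\dots,l_n,h)$ has the subprobability density
$$\gamma^2\,a(\delta+\varepsilon)^{k-1}a(\delta)^{n-k+1}\,\frac{\sinh\gamma(\delta+\varepsilon-h)}{\sinh\gamma(\delta+\varepsilon)}\exp\Big(-\sum_{i=0}^nc_il_i\Big)\tag{2.4}$$
on $(0,\infty)^{n+1}\times(0,\varepsilon)$, where each $c_i$ is $c(\delta)$ or $c(\delta+\varepsilon)$. Moreover,
$$W_\zeta=n\delta+(k-1)\varepsilon+h-\sum_{i=0}^nl_i.\tag{2.5}$$

On $B_{\delta,k}$ define
$$\delta^\varepsilon=\delta,\qquad U_i^\varepsilon=\frac{l_0+\dots+l_{i-1}}{n\delta},\quad1\le i\le n.$$
On $\{\rho_n(W)<\varepsilon\}$ set all these variables equal to 0. They are functions of the killed path whose definition does not involve $\gamma$. When $\delta^\varepsilon>0$, the $i$th rise found above starts and ends within $n\varepsilon$ of the respective levels
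$$\delta^\varepsilon(i-1-nU_i^\varepsilon)\quad\text{and}\quad\delta^\varepsilon(i-nU_i^\varepsilon).\tag{2.6}$$

(b) *Conditioning on the endpoint.* Let $Q_\gamma^\varepsilon$ be $P_\gamma$ conditioned on $|W_\zeta|\le\varepsilon$, and let $\Delta=\{0<u_1<\dots<u_n<1\}$. Take a continuous function $f$ with compact support in $(0,\infty)\times\Delta$.

Suppose that $(\delta^\varepsilon,U^\varepsilon)$ lies in this support and that $\varepsilon$ is small. By (2.5), the condition $|W_\zeta|\le\varepsilon$ says that $l_n$ belongs to an interval of length $2\varepsilon$ contained in $(0,\infty)$. On that interval $\sum l_i=n\delta+O(\varepsilon)$, so (2.4) equals
$$\gamma^2a(\delta)^n\exp(-n\delta c(\delta))\,(1+O(\varepsilon)),$$
uniformly over the support.

Integration in $l_n$ and $h$ contributes $2\varepsilon^2$. The change of variables from $(l_0,\dots,l_{n-1})$ to $U^\varepsilon$ contributes $(n\delta)^n$, and the sum over $k$ contributes $n$. After division by $1-e^{-\gamma\varepsilon}\sim\gamma\varepsilon$, the sum over $\delta$ is a Riemann sum of mesh $\varepsilon$. Since
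$$2\gamma n\,(n\delta)^na(\delta)^n\exp(-n\delta c(\delta))=n!\,\gamma q(\gamma\delta),$$
we obtain
$$\lim_{\varepsilon\to0}\int f(\delta^\varepsilon,U^\varepsilon)\,dQ_\gamma^\varepsilon=\int_0^\infty\!\!\int_\Delta f(\delta,u)\,n!\,du\ \gamma q(\gamma\delta)\,d\delta.\tag{2.7}$$
By Lemma 2 the limiting measure has total mass 1. No mass escapes, so (2.7) holds for all bounded continuous $f$ on $\mathbb R^{n+1}$.

(c) *Passage to the limit.* Put $Z(t)=\zeta^{-1/2}(W_{\zeta t}-tW_\zeta)$. Under $P_1$ this is a Brownian bridge independent of $(\zeta,W_\zeta)$. Under $Q_1^\varepsilon$ it is therefore still a Brownian bridge independent of $\zeta$, and
$$\sup_{t\le1}|W_{\zeta t}-\sqrt\zeta\,Z(t)|\le\varepsilon,\qquad|\delta^\varepsilon-\sqrt\zeta\,\rho_n(Z)|\le3\varepsilon.\tag{2.8}$$
The density of $\zeta$ under $Q_1^\varepsilon$ is proportional to $e^{-s/2}P(|g|\sqrt s\le\varepsilon)$. By dominated convergence, its law tends to that of $g^2$.

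The laws of $(Z,\zeta,\delta^\varepsilon,U^\varepsilon)$ under $Q_1^\varepsilon$ are thus tight as $\varepsilon\to0$. Let $(Z,\zeta,\delta,U)$ be a subsequential limit. By Skorokhod's representation theorem we may take the convergence to be almost sure, and uniform in the first coordinate.

In the limit, $Z$ is a bridge independent of $\zeta$, $U$ is uniform on $\Delta$, and $\delta$ has density $q$. By (2.8), $\delta=\sqrt\zeta\,\rho$. For each outcome, extract a convergent subsequence of the endpoints of the $n$ rises, rescaled to $[0,1]$. Then (2.6) and (2.8) give (ii). Since $\sqrt\zeta$ has the law of $|g|$, (iii) holds as well.

It remains to prove (i). For $\gamma\ge1$,
$$\frac{dQ_\gamma^\varepsilon}{dQ_1^\varepsilon}=\gamma^2\,\frac{1-e^{-\varepsilon}}{1-e^{-\gamma\varepsilon}}\,e^{-(\gamma^2-1)\zeta/2}.$$
So (2.7) gives, for bounded continuous $f_1$ and $f_2$,
$$E\big(\gamma e^{-(\gamma^2-1)\zeta/2}f_1(\delta)f_2(U)\big)=Ef_2(U)\int_0^\infty f_1(x)\,\gamma q(\gamma x)\,dx.$$
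The last integral is the value of the left-hand side for $f_2=1$. By uniqueness of Laplace transforms, $U$ is independent of $(\zeta,\delta)$, and hence of $\rho=\delta/\sqrt\zeta$. □

PROOF OF THEOREM 3. Let $Z_n$ be the empirical process with the order statistics $U$ of Proposition 1. It is independent of $R_n=\sqrt n\,\rho$, and
$$Z(s_i)=R_nZ_n(U_i-),\qquad Z(t_i)=R_nZ_n(U_i).$$
Put $U_0=t_0=0$ and $U_{n+1}=s_{n+1}=1$. On $[U_i,U_{i+1})$ the function $R_nZ_n$ decreases continuously from $Z(t_i)$ toward $Z(s_{i+1})$. For $t$ in this interval, let $T(t)$ be the first time $s\ge t_i$ at which $Z(s)=R_nZ_n(t)$. By continuity of $Z$, this time exists, is at most $s_{i+1}$, and is nondecreasing in $t$. With $T(1)=1$, we obtain (1.5).

Proposition 1(iii) says that $\sqrt{2/\pi}\,E(\rho^{-1}\exp(-x^2/(2\rho^2)))=q(x)$ for $x>0$. By (2.3) and uniqueness of Laplace transforms, the measure $s^{1/2}P(\rho^{-2}\in ds)$ is proportional to the law of $\sigma_n$. This is (1.6). □

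**COMMENT 4.** The construction suggests an interpretation of the time shift in Massart's Proposition 1. Expanding (2.1) at $\gamma=0$ with $\delta=1$ gives $E(\theta\mid L_\theta=l)=(1+2l)/3$. Thus $j$ unit steps with total descent $j+\lambda\sqrt n$ take an average Brownian time $ns$, where $s=j/n+2\lambda/(3\sqrt n)$. This is exactly the point at which he evaluates the Brownian first passage density.

We now collect the properties of the scale. We use the inequality of Ehrhard (1983): if $\mu$ is the standard Gaussian measure on $\mathbb R^d$ and $N$ is the standard normal distribution function, then for nonempty closed convex sets $A,B$ and $0<t<1$,
$$N^{-1}\big(\mu(tA+(1-t)B)\big)\ge tN^{-1}(\mu(A))+(1-t)N^{-1}(\mu(B)).$$
Its use to compare a median with a mean is due to Kwapień (1994).

**LEMMA 3.** *Let $V=1/R_n$. The law of $V$ has no atoms, and:*

(i) *$EV^3\le1$ and $1\le ER_n<\infty$.*

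(ii) *$V$ is stochastically smaller than $\psi(g)$, for some increasing convex $\psi:\mathbb R\to(0,\infty)$ with $E\psi(g)\le1$.*

(iii) *$\frac12<P(R_n\ge1)=1/C_n<1$.*

(iv) *$\sqrt n(R_n-1)$ converges in law to a centered normal variable of variance $1/18$.*

PROOF. By (1.2), $\sigma_n$ is a sum of $n$ independent copies of $\sigma_1$, which has mean 1 and variance $2/9$. Its law has no atoms, and $0<P(\sigma_n\le x)<1$ for every $x>0$. By (1.6), the law of $V$ is that of $V'=\sqrt{\sigma_n/n}$ reweighted by $1/V'$.

(i) Jensen's inequality gives $E(1/V')\ge(EV'^2)^{-1/2}=1$. Hence $EV^3=EV'^2/E(1/V')\le1$, and $ER_n\ge(EV^3)^{-1/3}\ge1$. Finiteness follows from $\rho_n(Z)\le2\sup|Z|$.

(ii) The square root of each partial sum in (1.2) is a convex function of finitely many normal variables. Apply Ehrhard's inequality to its sublevel sets and pass to the limit. This shows that $x\mapsto N^{-1}(P(V'\le x))$ is concave on $(0,\infty)$. This function is finite, with limits $-\infty$ at 0 and $+\infty$ at infinity. It therefore has an increasing convex inverse $\psi$, and $\psi(g)$ has the law of $V'$. In particular $E\psi(g)\le1$. Reweighting by a decreasing function makes a law stochastically smaller, which proves (ii).

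(iii) Since $\psi(0)\le E\psi(g)\le1$, we have $P(V'\le1)\ge\frac12$. Consequently
$$E(1/V';V'\le1)>P(V'\le1)\ge P(V'>1)>E(1/V';V'>1)>0.$$
Together with (1.2) and (1.6), this is (iii).

(iv) We have $1/V'\to1$ in probability, and $E(1/V')\to1$ by (2.3) and Stirling's formula. So $1/V'\to1$ in $L^1$, and the total variation distance between the laws of $V$ and $V'$ tends to 0. The central limit theorem for $\sigma_n$ now gives (iv). □

PROOF OF THEOREM 1. The assertions about $C_n$ follow from Lemma 3(iii) and (iv).

(i) On $\{R_n\ge1\}$, (1.5) and monotonicity give $\Phi(Z_n)\le\Phi(Z)$. By independence,
$$P(\Phi(Z)>\lambda)\ge P(R_n\ge1)\,P(\Phi(Z_n)>\lambda).$$

(ii) The process $Z_n$ has $n$ upward jumps of height $n^{-1/2}$, so $\rho_n(Z_n)\ge n^{-1/2}$. Let $\lambda$ increase to $n^{-1/2}$. Then $P(\rho_n(Z_n)>\lambda)=1$ throughout, while $P(\rho_n(Z)>\lambda)$ decreases to $P(R_n\ge1)=1/C_n$.

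(iii) The stated properties of $\Phi_n$ are inherited from $\sup$ and $\rho_n$. Since $\rho_n(Z_n)\ge n^{-1/2}$,
$$P(\Phi_n(Z_n)>\lambda)=P(D_n^+>\lambda)\to2\alpha.$$
Let $J_n=\{R_n\le n/(n+1)\}$. By Lemma 3(iv), $P(J_n)\to\frac12$ and $R_n\to1$ in probability. Since $\sup Z\ge R_nD_n^+$,
$$P(\Phi_n(Z)>\lambda)=2\alpha-P(\sup Z>\lambda,\ J_n)\le2\alpha-P(R_nD_n^+>\lambda,\ J_n).$$
The variable $D_n^+$ is independent of $R_n$ and has a continuous limit law, so the last probability tends to $\alpha$. Thus $\limsup P(\Phi_n(Z)>\lambda)\le\alpha$. The matching lower bound follows from (i). □

For convex statistics we need one more lemma.

**LEMMA 4.** *Let $G(y)=1-\exp(-\max(y,0))$. If $w:\mathbb R\to\mathbb R$ is concave and nondecreasing, and $Ew(g)\ge m\ge0$, then*
$$EG(w(g))\ge\tfrac12G(2m).$$

PROOF. The function $G$ is nondecreasing and subadditive on $\mathbb R$. So $G(m+y)+G(m-y)\ge G(2m)$ for all $y$. By the symmetry of $g$, this proves the lemma when $w$ is affine.

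Otherwise we may assume $m>0$. Then $w$ has a zero $x_0$, and is negative to its left and positive to its right. Choose $\ell(x)=b(x-x_0)$, with $b>0$, such that
$$E\big(w(g)-\ell(g);\,g>x_0\big)=0.\tag{2.9}$$
The concave function $w-\ell$ vanishes at $x_0$ and, by (2.9), at some $x_1>x_0$. It is therefore nonnegative on $[x_0,x_1]$ and nonpositive elsewhere. With (2.9), this gives $E\ell(g)\ge Ew(g)\ge m$.

Since $G$ is concave on $[0,\infty)$, considering $x\le x_1$ and $x\ge x_1$ separately shows that
$$G(w(x))-G(\ell(x))\ge G'(w(x_1))\,(w(x)-\ell(x)),\qquad x>x_0.$$
Both $G(w(x))$ and $G(\ell(x))$ vanish for $x\le x_0$. So (2.9) yields $EG(w(g))\ge EG(\ell(g))$, and the affine case applies. □

PROOF OF THEOREM 2. (i) By Theorem 3, Jensen's inequality conditional on $Z_n$, and Lemma 3(i),
$$E\Phi(Z)\ge E\Phi(R_nZ_n)\ge E\Phi\big((ER_n)Z_n\big)\ge E\Phi(Z_n).$$

(ii) For $x>0$ put $H(x)=P(\Phi(Z_n/x)\le\lambda)$. This function is nondecreasing, and Theorem 3 gives
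$$1-\alpha=P(\Phi(Z)\le\lambda)\le EH(V).\tag{2.10}$$

We first show that $H$ is log-concave. For $u\in\Delta$, let $\Lambda_u$ be the piecewise linear homeomorphism of $[0,1]$ with nodes $\Lambda_u(i/(n+1))=u_i$. When the order statistics equal $u$, the path $z_u=Z_n\circ\Lambda_u$ is given by
$$z_u(t)=\sqrt n\,(i/n-\Lambda_u(t)),\qquad\frac i{n+1}\le t<\frac{i+1}{n+1},\quad0\le i\le n.$$
It is thus affine in $u$. Monotonicity, applied to $\Lambda_u$ and its inverse, gives $\Phi(Z_n/x)=\Phi(z_u/x)$. Since $\{\Phi\le\lambda\}$ is convex, so is the set
$$\{(u,x)\in\Delta\times(0,\infty):\Phi(z_u/x)\le\lambda\}.$$
Now $H(x)$ is $n!$ times the volume of its section at $x$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so $H$ is log-concave.

By (2.10) and Lemma 3(iii), $EH(V)\ge\frac12>P(V\ge1)$. Hence $H(x)>0$ for some $x<1$, and $\log H$ has a supporting line at 1, of finite slope $\kappa\ge0$. Writing $H(1)=e^{-m}$, we have
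$$H(x)\le\min\big(1,\ e^{-m+\kappa(x-1)}\big),\qquad x>0.\tag{2.11}$$
Combine (2.10), (2.11) and Lemma 3(ii), and then apply Lemma 4 with $w(x)=m+\kappa(1-\psi(-x))$. This gives
$$\alpha\ge EG\big(m+\kappa(1-V)\big)\ge EG(w(g))\ge\tfrac12\big(1-H(1)^2\big).$$
Therefore $H(1)\ge\sqrt{1-2\alpha}$, which is (ii).

(iii) Condition (1.4) implies $\alpha<\frac12$, so (2.11) is available. By homogeneity and (ii), applied at $(1-\eta)\lambda$,
$$H(1-\eta)\ge(1+\eta)^{-2}.$$
Comparison with (2.11) gives
$$m+\kappa\eta\le2\log(1+\eta).\tag{2.12}$$

Let $M(x)=\min(e^m,e^{\kappa(x-1)})$, so that $H\le H(1)M$ and $M(1)=1$. The concave function $2\log x-\kappa(x-1)$ vanishes at 1 and, by (2.12), is nonnegative at $1+\eta$. It is therefore nonpositive on $(0,1]$ and nonnegative on $[1,1+\eta]$. Also $e^m\le(1+\eta)^2$ by (2.12). Hence $M(x)\ge x^2$ for $x\le1$, and $M(x)\le x^2$ for $x\ge1$.

It follows that $M'(x)=\kappa M(x)\ge\kappa x^2$ on $(0,1)$, while $M'(x)\le\kappa M(x)\le\kappa x^2$ almost everywhere on $(1,\infty)$. Integrating from 1, we get
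$$M(x)\le1+\frac\kappa3(x^3-1),\qquad x>0.$$
Finally, (2.10) and Lemma 3(i) give
$$P(\Phi(Z)\le\lambda)\le H(1)\Big(1+\frac\kappa3(EV^3-1)\Big)\le H(1)=P(\Phi(Z_n)\le\lambda).\qquad\square$$
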